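# Exponential Integrality Gaps for Energy Minimization Under Label Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-label Potts energy can be minimized by one graph cut, or by a small linear program. We show that prescribing the number of foreground pixels defeats every linear or semidefinite relaxation of moderate size whose constraints do not depend on the energy.

Consider the 4-connected square grid with $N$ pixels and a label count $C$, and suppose that $K=\min(C,N-C)$ is large. For every such relaxation of size $r$, there is a Potts energy with coefficients in $\{0,1\}$ whose constrained minimum is at least $1$ and whose relaxed minimum is at most $r\,2^{-\Omega(\sqrt K)}$. No complexity assumption is needed. When each label covers a constant fraction of the image, size $2^{o(\sqrt N)}$ therefore forces an integrality gap of $2^{\Omega(\sqrt N)}$, whereas size $2^{O(\sqrt N)}$ gives the exact answer.

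We also show that the ε-approximation guarantee stated by Lim, Jung and Kohli for their decomposition algorithm is incorrect. Our lower bound rules out repairing it with any relaxation of the above kind.

## 1 Introduction

Knowing the size of an object is a useful aid to segmenting it. In terms of energy minimization, this knowledge is one linear equation, which fixes how many pixels take the foreground label. Graph cuts cannot enforce the equation directly. A common response is to solve a relaxed problem and to use its value as a lower bound against which solutions are judged. This paper asks how good such a bound can be.

**Related Work** Parametric maxflow [2] moves the count into the objective with a Lagrange multiplier. Werner [3] treats it as a high-order factor in a linear program. Lim, Jung and Kohli [1] cut the grid into blocks of side $1/\varepsilon$ and solve the decomposed problem exactly for all counts. They state that the best of these solutions, over all shifts of the blocks, is an ε-approximation. Their argument compares the output with the decomposed optima, which are values of linear programs of size $2^{O(1/\varepsilon)}N^{O(1)}$.

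In all three approaches the image enters only the objective of the relaxation. The same holds for any fixed level of the Sherali–Adams or Lasserre hierarchy.

Without submodularity, planar energies with three labels are NP-hard to approximate even with no count [4]. The stable set polytopes of cubic planar graphs need linear programs of superpolynomial size [5]. These results do not address two-label Potts energies, where the count is the only source of difficulty.

**Lower Bounds for Relaxations** The size of a linear or semidefinite formulation is governed by a matrix factorization [6–8]. This connection has given strong lower bounds for constraint satisfaction problems on unrestricted graphs [9–12].

The results closest to ours concern parity. For odd vertex sets $U$ and perfect matchings $F$ of a complete graph, consider the matrix with entries $|F\cap\delta(U)|-\eta$. Rothvoß [13] proved that its nonnegative rank is exponential for $\eta=1$. Braun and Pokutta [14] extended this to every fixed $\eta\in(0,1)$, and a recent preprint of OpenAI [15] does the same for positive semidefinite rank. A fixed $\eta$ corresponds to a constant integrality gap $1/\eta$. Göös, Jain and Watson [16] obtained related bounds from Tseitin systems, in which parity violations are moved along paths.

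Planarity is a real obstacle to using these results. For instance, perfect matchings and cuts in planar graphs have linear formulations of polynomial size [17].

We follow the outline of [15], as it is summarized in [12, Remark 4.5]: average a factorization over hidden configurations, then apply a functional of Grigoriev's type [18]. Passing from a factorization to low-degree squares goes back to [10]. We prove the version we need in Lemma 6, and claim no priority for that step.

**Our Results** We prove that a relaxation of size $r$ with integrality gap $\rho$, whose constraints are independent of the energy, must satisfy
$$r\cdot\rho\ \ge\ 2^{\Omega(\sqrt K)},\qquad K=\min(C,N-C).$$
The bound holds on the planar pixel grid, for submodular energies with coefficients $0$ and $1$, and for every count with $K$ large. It covers semidefinite programs and reaches exponentially large gaps. When $K=\Omega(N)$, the exponent in the size is optimal up to a constant factor. We know of no earlier bound on the gap of general relaxations for this problem.

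The main construction is a planar network in which many parity signals pass through one another, although connected sets of pixels cannot cross. It lets an expander with $\Omega(\sqrt K)$ edges act inside a square of at most $K$ pixels.

### 1.1 Organization

Section 2 defines relaxations and states two standard tools. Section 3 states the main theorem and builds the hard energies. Section 4 proves the theorem. Section 5 applies it to the algorithms of [1], and Section 6 discusses its limits. The two tools are proved in the appendices.

## 2 Preliminaries and Setup

**Energy Minimization** Let $(V,E)$ be the 4-connected $n\times n$ grid, and let $N=n^2$. A two-label Potts energy is a function
$$H(\mathbf x)=\sum_{v\in V}\phi_v(x_v)+\sum_{(v,w)\in E}w_{vw}\,|x_v-x_w|,\qquad \mathbf x\in\{0,1\}^V,$$
with nonnegative coefficients. It is submodular. We call it a *0/1 Potts energy* if all of $\phi_v(0)$, $\phi_v(1)$ and $w_{vw}$ lie in $\{0,1\}$. To *pin* $v$ to the label $t$ is to include the term $|x_v-t|$.

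Let $\mathcal R(C)$ be the set of labelings with exactly $C$ ones, and let $\mathrm{OPT}_C(H)$ be the minimum of $H$ on $\mathcal R(C)$.

Matrices are real, "psd" means positive semidefinite, and $\|\cdot\|$ is the Frobenius norm.

**Definition 1 (relaxation).** *A relaxation of size $r$ for the count $C$ consists of*

- *a set $Q=\{z:L(z)\succeq0\}$, where $L$ is an affine map from a real affine space to the symmetric $r\times r$ matrices;*
- *a point $z_{\mathbf x}\in Q$ for every $\mathbf x\in\mathcal R(C)$;*
- *an affine function $\ell_H$ for every 0/1 Potts energy $H$, such that $\ell_H(z_{\mathbf x})=H(\mathbf x)$ for all $\mathbf x\in\mathcal R(C)$.*

*Its value on $H$ is $\inf_Q\ell_H$. Its gap is at most $\rho$ if this value is at least $\mathrm{OPT}_C(H)/\rho$ for every such $H$.*

This is the model of [9, 10]. A linear program with $r$ inequalities is the case where $L$ is diagonal. Auxiliary variables are unlimited, and nothing has to be efficiently computable.

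**Lemma 1 (factorization).** *Consider a finite list of relaxations for $C$, of total size $r$. Let $\mathcal X\subseteq\mathcal R(C)$ be nonempty, and let $\eta>0$. Let $\mathcal H$ be a set of 0/1 Potts energies, each of which has value at least $\eta$ in some relaxation of the list. Then there are psd matrices $A_{\mathbf x}$ and $B_H$ such that, for all $\mathbf x\in\mathcal X$ and $H\in\mathcal H$,*
$$H(\mathbf x)-\eta=\operatorname{Tr}(A_{\mathbf x}B_H),\qquad \|A_{\mathbf x}\|\le2r,\qquad \|B_H\|\le\max_{\mathcal X}H .$$

**A Parity System** For every $m\geq 2$, there is a 3-regular bipartite multigraph $\Gamma$ with $m$ left and $m$ right vertices whose second largest adjacency eigenvalue is at most $2\sqrt2$ [21]. It has $M=3m$ edges. Fix one of them, $e_0$.

Let $Y$ be the set of tuples $y=(y_u)$, where $y_u$ is an even subset of the three edges at the vertex $u$. Thus $|Y|=4^{2m}$. For an edge $e$ with ends $u,v$, define
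$$z_e(y)=\big(\mathbf 1\{e\in y_u\}+\mathbf 1\{e\in y_v\}+\mathbf 1\{e=e_0\}\big)\bmod 2 .$$
An odd number of the $z_e(y)$ equal $1$, so they never all vanish. The next lemma says that low-degree squares cannot detect this. A function on $Y$ has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ of the $y_u$.

**Lemma 2 (after [18, 19]).** *There is a linear functional $\tilde{\mathbb E}$ on the real functions on $Y$ with the following properties.*

1. *$\tilde{\mathbb E}[1]=1$, and $\tilde{\mathbb E}[z_e]=0$ for every $e$.*
2. *$\tilde{\mathbb E}[f^2]\ge0$ whenever $f$ has degree at most $M/500$.*
3. *$|\tilde{\mathbb E}[f]|\le1$ whenever $f$ is a product of indicators $\mathbf 1\{y_u=S\}$.*

## 3 Hard Energies on the Grid

**Theorem 1.** *There are absolute constants $\gamma>0$ and $K_0$ with the following property. Suppose that $K=\min(C,N-C)\ge K_0$, and take any finite list of relaxations for $C$, of total size $r$. Then there is a 0/1 Potts energy $H$ with $\mathrm{OPT}_C(H)\ge1$ on which every relaxation in the list has value less than*
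$$r\,2^{-\gamma\sqrt K}.$$
*In particular, a relaxation of size $r$ and gap at most $\rho$ satisfies $r\rho\ge2^{\gamma\sqrt K}$.*

Allowing a list covers methods that choose among several relaxations after seeing the image.

Here is the plan. We define labelings that depend on real parameters, called phases. For each small box of phases we define an energy that vanishes on the box, and all of whose zeros have the same parity. Adding $1$ to the phases along a path changes the labeling only at the two ends of the path. In Section 4, such paths realize the system $(z_e)$, and averaging inside the box reduces any small factorization to low-degree squares.

**The Network** Let $D$ be even. We use an auxiliary $D\times D$ grid, whose vertices are called *sites* and whose edges are called *links*. A *phase vector* $a$ assigns a real number to each link. A *charge vector* $c$ assigns an element of $\{0,1\}$ to each site.

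From $a$ and $c$ we obtain a labeling $x(a,c)$ of a planar graph, called the *network*. Its nodes are *tokens* and *buses*, and only tokens will affect the parity. We use the same symbol for a node and its label.

For real $\theta$, write $\theta=\lfloor\theta\rceil+\langle\theta\rangle$, where $\lfloor\theta\rceil\in\mathbb Z$ and $\langle\theta\rangle\in[-\frac12,\frac12)$. The network has two kinds of parts.

> **Junction**
>
> - Input: reals $\theta_1,\theta_2,\theta_3$ with $\theta_1+\theta_2+\theta_3=\frac12$.
> - Nodes: tokens $p_1,p_2,p_3$ (the *ports*), tokens $s_1,s_2$, and buses $g_1,g_2$. For $i=1,2$, the bus $g_i$ is adjacent to $p_i,p_3,s_1,s_2$.
>
> 1. Call $i$ *critical* if $|\langle\theta_i\rangle|\le0.05$. If two indices are critical, label their ports $0$. Label every other port $p_i=\mathbf 1\{\langle\theta_i\rangle\ge0\}$.
> 2. Let $\nu=\sum_i(p_i-\langle\theta_i\rangle)-\frac12$. Set $s_1=\mathbf 1\{\nu\ge1\}$ and $s_2=\mathbf 1\{\nu\ge2\}$.
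> 3. For $i=1,2$, set $g_i=p_i$ if $|\langle\theta_i\rangle|\le0.1$, and $g_i=p_3$ otherwise.

> **Counter**
>
> - Input: a real $\theta$. Let $\bar\theta\in[0,2)$ be its residue modulo $2$.
> - Nodes: three mutually adjacent tokens $p$ (the *port*), $s_1$ and $s_2$.
> - Labels: $p=\mathbf 1\{\langle\theta\rangle\ge0\}$, $s_1=\mathbf 1\{\bar\theta<\frac32\}$ and $s_2=\mathbf 1\{1\le\bar\theta<\frac32\}$.

In a junction, $\sum_i\langle\theta_i\rangle\in\frac12+\mathbb Z$. So $\nu$ is an integer, and at most two indices are critical. If at most one is critical, each $p_i-\langle\theta_i\rangle$ lies in $(0,1]$, and hence $\nu\in\{0,1,2\}$. If two are critical, then $|\nu|\le0.6$, and hence $\nu=0$. In both cases $s_1+s_2=\nu$.

At a site $v$, let $a_1,a_2,a_3,a_4$ be the phases of the left, upper, right and lower links. A missing link has phase $0$. Put
$$\theta'=\tfrac12-a_1-a_2,\qquad \theta''=\tfrac12-a_3-a_4,\qquad \theta=a_1+a_2+a_3+a_4-\tfrac12 .$$
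The site holds three junctions, with inputs $(a_1,a_2,\theta')$, $(a_3,a_4,\theta'')$ and $(\theta',\theta'',\theta)$. It also holds a counter with input $\theta+c_v$.

Each link phase, and each of $\theta',\theta'',\theta$, is used at exactly two ports. We join those two ports by an edge, called a *wire*. The port of a missing link has no wire.

A junction is $K_{2,3}$ with two pendant nodes, and can be drawn with its three ports on the outer face. The four parts at a site are joined as a tree. Hence a site can be drawn in a square, without crossings, with one wire leaving through each side. The network is planar and periodic.

For an integer vector $\sigma$ on the links, let $(\partial\sigma)_v$ be the sum, modulo $2$, of $\sigma$ over the links at $v$.

**Lemma 3.** *The labelings $x(a,c)$ have the following properties.*

1. *The number of tokens labeled $1$ is congruent to $\sum_vc_v$ modulo $2$.*
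2. *For every integer vector $\sigma$, we have $x(a+\sigma,0)=x(a,\partial\sigma)$.*
3. *The labelings $x(a,c)$ and $x(a,c')$ differ only on the tokens $s_1,s_2$ of the counters at sites where $c_v\ne c'_v$.*

*Proof.* The number of tokens labeled $1$ in a junction is
$$\sum_ip_i+\nu=2\sum_ip_i+\sum_i\lfloor\theta_i\rceil-1 .$$
In a counter, the number is $2,1,3,0$ on the four successive quarters of $[0,2)$. So for the input $\theta+c_v$, it is congruent to $\lfloor\theta\rceil+c_v$.

Sum over all parts. Every rounded phase occurs twice, except those of missing links, which are $0$. The number $3D^2$ of junctions is even. This proves (1).

The labels of junctions and ports depend only on the inputs modulo $1$. The other two labels of a counter depend only on its input modulo $2$. This gives (2) and (3). ∎

**The Energies** For a phase vector $b$, let $\mathcal B(b)$ be the box of real phase vectors that differ from $b$ by at most $1/400$ on every link. For a charge vector $c$, let $H_{b,c}$ be the sum of the following terms on the network.

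- A pin $|x_v-t|$, for each node $v$ that has the same label $t$ in all $x(a,c)$ with $a\in\mathcal B(b)$.
- A term $|x_v-x_w|$, for each edge whose ends have equal labels in every $x(a,c)$ with $a\in\mathcal B(b)$.

Clearly $H_{b,c}(x(a,c))=0$ on the box. No term involves the counters of two different sites. Lemma 3(3) therefore gives
$$H_{b,c}(x(a,c'))=\sum_{v:\ c'_v\ne c_v}\omega_v(a)\qquad\text{for }a\in\mathcal B(b),\tag{1}$$
where the numbers $\omega_v(a)$ do not depend on $c'$.

**Lemma 4.** *In every labeling of the network with $H_{b,c}=0$, the number of tokens labeled $1$ is congruent to $\sum_vc_v$ modulo $2$.*

*Proof.* Regard each label of $x(a,c)$ as a function of $a\in\mathcal B(b)$. Call two tokens *tied* if they are joined by a path whose nodes all carry the same function. We partition the tokens into constant tokens and tied pairs.

This suffices. A labeling of energy zero agrees with $x(b,c)$ on the constant tokens, and in both labelings each tied pair contributes an even number. Lemma 3(1) then applies.

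On the box, every input stays within $0.01$ of its value at $b$. Call a port *low* if its input satisfies $|\langle\theta\rangle|\le0.06$ at $b$, and *high* if $|\langle\theta\rangle|\ge0.49$ at $b$.

*Ports that are not low.* Such a port is never critical, so its label is $\mathbf 1\{\langle\theta\rangle\ge0\}$ throughout. If it is not high, this label is constant. If it is high, it has a wire, and the port at the other end is high and carries the same function. We pair these two ports.

*Counters.* The input of a counter can cross at most one multiple of $\frac12$. If the port is low, it equals $s_1$ when the nearest integer is even and $s_2$ when it is odd, and the remaining token is constant. Otherwise $s_1$ and $s_2$ are both constant, unless the input crosses $\frac32$ modulo $2$, in which case $s_1=s_2$.

*Junctions.* At most two ports are low, because $3\cdot0.06<\frac12$. Each low port equals one of its adjacent buses throughout the box. For $p_1$ and $p_2$, this follows from $0.07\le0.1$. If $p_3$ is low, then $|\langle\theta_1\rangle|+|\langle\theta_2\rangle|\ge0.44$ at $b$. So some $i\in\{1,2\}$ has $|\langle\theta_i\rangle|\ge0.21$ throughout, and $g_i=p_3$. Both buses are adjacent to $s_1$ and $s_2$. Hence a low port is tied to any $s_j$ that carries the same function.

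For a low port, $\langle\theta_i\rangle$ is continuous on the box. For any other port, $p_i-\langle\theta_i\rangle=\lceil\theta_i\rceil-\theta_i$ is continuous. Thus
$$\nu_0=\nu-\sum_{i\text{ low}}p_i$$
is continuous and integer valued, and so it is constant.

If no port is low, then $s_1$ and $s_2$ are constant.

Suppose that only $p_i$ is low. If it is constant, so are $s_1$ and $s_2$. Otherwise $\nu_0\in\{0,1\}$, the token $s_{\nu_0+1}$ equals $p_i$, and the other $s$-token is constant.

Finally, suppose that $p_i$ and $p_j$ are low. Then $|\nu_0|\le0.14+0.5$, so $\nu=p_i+p_j$. We claim that $(p_i,p_j)$ cannot take both values $(1,0)$ and $(0,1)$ on the box. At a point with either value, $i$ and $j$ are not both critical, so the labels record the signs of $\langle\theta_i\rangle$ and $\langle\theta_j\rangle$. Between two such points both signs would change. Each input varies by at most $0.02$, so both indices would be critical at both points. This is a contradiction.

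We may therefore assume $p_i\ge p_j$ throughout. Then $s_1=p_i$ and $s_2=p_j$, which gives two tied pairs. ∎

**From the Network to Pixels**

**Lemma 5.** *There is an absolute constant $\kappa$ such that the following holds whenever $(\kappa D)^2\le K-3$. Each labeling $x(a,0)$ has an associated labeling $\mathbf x_a\in\mathcal R(C)$. Each $H_{b,c}$ with $\sum_vc_v$ odd has an associated 0/1 Potts energy $\bar H_{b,c}$ on the pixel grid. They satisfy*
$$\mathrm{OPT}_C(\bar H_{b,c})\ge1,\qquad \bar H_{b,c}(\mathbf x_a)=H_{b,c}(x(a,0))\le3K .$$

*Proof.* Make the drawing of one site rectilinear, thicken it, and repeat it periodically. This represents the nodes by disjoint connected sets of pixels, called regions, so that the regions of adjacent nodes touch. Each site uses a square of constant size.

Replace every pixel by a $4\times4$ block. Then remove from each token region one interior pixel of one block. Connectivity and contacts are preserved. Token regions now have odd size, and bus regions have even size. The whole picture is a square of even side $\kappa D\le n$, which we place in a corner of the image.

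Define $\bar H_{b,c}$ as follows.

- Give weight $1$ to every pixel edge inside a region.
- Transfer each pin of $H_{b,c}$ to one pixel of its region. Transfer each pairwise term to one pixel edge between its two regions.
- Pin the other pixels of the picture to $0$.
- Tile the rest of the image by dominoes. If $n$ is odd, one pixel remains, and we pin it to $0$.
- Pin the two pixels of one domino to $C\bmod2$ and to $0$. Give weight $1$ to the edge of each other domino.

All other coefficients are zero. A labeling of energy zero is constant on regions and on unpinned dominoes. By Lemma 4, its number of ones is congruent to $C+1$ modulo $2$. The energy is integer valued, so $\mathrm{OPT}_C(\bar H_{b,c})\ge1$.

To define $\mathbf x_a$, copy $x(a,0)$ to the regions and obey the pins outside them. By Lemma 3(1), the number of ones so far has the parity of $C$. It is at most $(\kappa D)^2+1\le C$. The unpinned dominoes cover at least $N-(\kappa D)^2-3\ge C$ pixels. So we can label whole dominoes $1$, in a fixed order, until the count is $C$, and label the rest $0$.

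Only the transferred terms can be nonzero on $\mathbf x_a$. There are at most $3(\kappa D)^2\le 3K$ of them. ∎

## 4 Averaging a Factorization

From now on the phase vectors lie in the finite group
$$\mathbb A=\big(\tfrac1{800}\mathbb Z/2\mathbb Z\big)^{\text{links}} .$$
By Lemma 3(2), the labeling $\mathbf x_a$ is well defined for $a\in\mathbb A$.

For an index $i\in\{1,\dots,D\}$, *line $i$* consists of the links in row $i$ and column $i$. Each link lies on exactly one line. The sites $(i,i)$ and $(j,j)$ are joined by a path along row $i$ and column $j$.

Given a set $S$ of indices of even size, pair its elements in increasing order and add the indicator vectors of these paths modulo $2$. The resulting vector $\sigma(S)$ is supported on the lines in $S$. Moreover, $\partial\sigma(S)$ is the indicator of $\{(i,i):i\in S\}$, and $\sigma(\emptyset)=0$.

Put $\Lambda=2^{2000}$. For sets $y$ and $S\neq\emptyset$, define
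$$f_\emptyset(y)=1,\qquad f_S(y)=\Lambda^{-1}\,\mathbf 1\{y=S\}.$$

**Lemma 6.** *Let $\mathcal Y$ be a family of $q$ sets that includes $\emptyset$. Let $G_S$, for $S\in\mathcal Y$, be psd matrices of a common dimension. There is a psd block matrix $X=(X_{ST})_{S,T\in\mathcal Y}$ such that*
$$G_y=\sum_{S,T}f_S(y)f_T(y)\,X_{ST}\quad\text{for all }y\in\mathcal Y,\tag{2}$$
$$\|X\|^2\le\|G_\emptyset\|^2+4q\Lambda^4\sum_S\|G_S-G_\emptyset\|^2 .\tag{3}$$

*Proof.* Let $P_S=\sqrt{G_S}$ and $\Delta_S=P_S-P_\emptyset$. Put $V_\emptyset=P_\emptyset$, and $V_S=\Lambda\Delta_S$ for $S\ne\emptyset$. Define $X_{ST}=V_SV_T$. Then $X=V^{\mathsf T}V$, where $V$ is the row of blocks $V_S$. Squaring the identity $P_y=\sum_Sf_S(y)V_S$ gives (2).

We have $G_S-G_\emptyset=P_\emptyset\Delta_S+\Delta_SP_S$. The inner product of the two summands is $\operatorname{Tr}(\Delta_SP_\emptyset\Delta_S\,P_S)$. This is nonnegative, being the trace of a product of two psd matrices. Therefore
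$$\|P_\emptyset\Delta_S\|^2+\|\Delta_SP_S\|^2\le\|G_S-G_\emptyset\|^2 .$$
Now $\operatorname{Tr}(G_\emptyset\Delta_S^2)=\|P_\emptyset\Delta_S\|^2$ and $\Delta_S^2=\Delta_SP_S-\Delta_SP_\emptyset$. It follows that
$$\operatorname{Tr}(G_\emptyset\Delta_S^2)\le\|G_S-G_\emptyset\|^2,\qquad \|\Delta_S^2\|^2\le2\|G_S-G_\emptyset\|^2 .$$
Finally, by expanding and using the Cauchy–Schwarz inequality,
$$\|X\|^2=\|VV^{\mathsf T}\|^2=\Big\|G_\emptyset+\Lambda^2\sum_S\Delta_S^2\Big\|^2\le\|G_\emptyset\|^2+(2\Lambda^2+2q\Lambda^4)\sum_S\|G_S-G_\emptyset\|^2 .$$
This implies (3). ∎

We apply this lemma once for each vertex of $\Gamma$. Let $\tau=\sin^2(\pi/1600)$. Choose an integer $h_1$, and then an even integer $h_0\ge h_1$, so that
$$16q^2\Lambda^4p\le\tau\quad\text{for }(q,p)=(4,\,1/h_1)\text{ and for }(q,p)=(2^{3h_1-1},\,h_1/h_0).\tag{4}$$
Both are absolute constants. Set $D=h_0M$. Partition $\{1,\dots,D\}$ into sets $I_e$ of size $h_0$, one for each edge $e$ of $\Gamma$.

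Each edge will be represented by a single index $\pi(e)\in I_e$. We choose it in two stages, so that both ends of the edge have fresh randomness.

> **Averaging**
>
> - Input: a function $A$ from $\mathbb A$ to the psd matrices of some dimension.
> - Set $X_0=A$. Visit the left vertices of $\Gamma$ and then the right vertices. At the $t$-th vertex $u$, do the following.
>
> 1. Select indices for each edge $e$ at $u$. If $u$ is a left vertex, select a uniformly random subset $I'_e\subseteq I_e$ of size $h_1$. If $u$ is a right vertex, select one uniformly random index $\pi(e)\in I'_e$. Let $\mathcal Y_u$ consist of the even subsets of the indices selected at $u$.
> 2. Let $R_u$ be the set of links on the lines in $\bigcup_{e\ni u}I_e$. Let $\xi_u$ be a fresh random vector whose entries are independent and uniform in $\{0,\frac1{800}\}$ on $R_u$, and zero elsewhere.
> 3. For every $a\in\mathbb A$, let $X_t(a)$ be the matrix that Lemma 6 gives for
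> $$G_S(a)=\mathbb E_{\xi_u}\,X_{t-1}\big(a+\xi_u+\sigma(S)\big),\qquad S\in\mathcal Y_u .$$
>
> - Output: $X_{2m}$.

Let $\xi=\sum_u\xi_u$. Every link belongs to exactly two sets $R_u$, so all entries of $\xi$ lie in $[0,\frac1{400}]$.

The output has blocks of the same dimension as $A$, indexed by pairs of tuples $\alpha,\beta\in\prod_u\mathcal Y_u$. Write $f_\alpha(y)=\prod_uf_{\alpha_u}(y_u)$, and let $|\alpha|$ be the number of nonempty $\alpha_u$.

**Lemma 7.** *There are an outcome of the selections and a vector $b\in\mathbb A$ for which the psd matrix $X=X_{2m}(b)$ satisfies $\|X\|\le\max_a\|A(a)\|$ and*
$$\mathbb E_\xi\,A\Big(b+\xi+\sum_u\sigma(y_u)\Big)=\sum_{\alpha,\beta}f_\alpha(y)f_\beta(y)\,X_{\alpha\beta}\quad\text{for all }y\in\prod_u\mathcal Y_u .\tag{5}$$

*Proof.* The identity holds for every outcome and every $b$, by induction on the number of vertices visited. Indeed, evaluate the identity for $X_{t-1}$ at $b+\xi_u+\sigma(y_u)$, average over $\xi_u$, and apply (2).

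For the norm bound, we show that $\mathbb E\|X_t(a)\|^2$ does not increase with $t$. Here the expectation is over the selections and a uniform $a\in\mathbb A$.

Fix the selections made before step $t$. Expand $X_{t-1}(a)=\sum_\chi\hat X(\chi)\chi(a)$ in the characters of $\mathbb A$. Let $j(\chi)$ be the number of links of $R_u$ on which $\chi$ is nontrivial, and put $\mu_\chi=\mathbb E\,\chi(\xi_u)$. Each such link contributes to $\mu_\chi$ a factor of modulus $|\cos(\pi k/1600)|$, for some $1\le k\le1599$. Hence
$$|\mu_\chi|^2\le(1-\tau)^{j(\chi)} .$$

The Fourier coefficient of $G_S$ at $\chi$ is $\hat X(\chi)\,\mu_\chi\,\chi(\sigma(S))$. Each index is selected at step $t$ with probability at most $p$, and $|\mathcal Y_u|=q$, where $(q,p)$ is one of the two pairs in (4). So with probability at least $1-p\,j(\chi)$, none of the $j(\chi)$ links lies on a selected line. In that event $\chi(\sigma(S))=1$ for all $S\in\mathcal Y_u$. In any event $|\chi(\sigma(S))-1|^2\le4$.

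By (3), (4) and Parseval's identity,
$$\begin{aligned}\mathbb E\|X_t(a)\|^2&\le\sum_\chi\|\hat X(\chi)\|^2\,(1-\tau)^{j(\chi)}\big(1+16q^2\Lambda^4p\,j(\chi)\big)\\&\le\sum_\chi\|\hat X(\chi)\|^2\,(1-\tau)^{j(\chi)}\big(1+\tau j(\chi)\big)\\&\le\mathbb E_a\|X_{t-1}(a)\|^2 .\end{aligned}$$
Thus $\mathbb E\|X_{2m}(a)\|^2\le\mathbb E_a\|A(a)\|^2$. Take an outcome and a vector $b$ at which $\|X_{2m}(b)\|^2$ is at most its mean. ∎

*Proof of Theorem 1.* Let $m$ be the largest integer with $(3\kappa h_0m)^2\le K-3$. Then Lemma 5 applies with $D=h_0M$, and $M=\Omega(\sqrt K)$. Fix $\gamma$ and $K_0$ so that $m\ge2$ and
$$6K\,2^{-M}<2^{-\gamma\sqrt K}\quad\text{for all }K\ge K_0 .$$
Put $\eta=r\,2^{-\gamma\sqrt K}$.

Suppose that the theorem fails. Then each $\bar H_{b,c}$ with odd total charge has value at least $\eta$ in some relaxation of the list. Apply Lemma 1 to these energies and to $\mathcal X=\{\mathbf x_a:a\in\mathbb A\}$. Then apply Lemma 7 to $A(a)=A_{\mathbf x_a}$. This fixes the indices $\pi(e)$, a vector $b$ (whose entries we take in $[0,2)$), and a psd matrix $X$ with $\|X\|\le2r$.

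Let $c$ have a single charge, at the site $(\pi(e_0),\pi(e_0))$. Let $B$ be the matrix of $\bar H_{b,c}$ in Lemma 1. By Lemma 5, $\|B\|\le3K$.

Identify each edge $e$ with the index $\pi(e)$. This makes $Y$ a subset of $\prod_u\mathcal Y_u$. For $y\in Y$, Lemma 3(2) gives
$$x\Big(b+\xi+\sum_u\sigma(y_u),\,0\Big)=x(b+\xi,\,c'),$$
where $c'$ differs from $c$ exactly at the sites $(\pi(e),\pi(e))$ with $z_e(y)=1$.

Since $b+\xi\in\mathcal B(b)$, equation (1) shows that the mean energy of this labeling is $\sum_e\bar\omega_ez_e(y)$, with coefficients $\bar\omega_e$ that do not depend on $y$. Multiply (5) by $B$ and take traces. We obtain
$$\sum_e\bar\omega_e\,z_e(y)-\eta=\sum_{\alpha,\beta\in Y}f_\alpha(y)f_\beta(y)\operatorname{Tr}(X_{\alpha\beta}B)\qquad\text{for all }y\in Y.\tag{6}$$
We have dropped the tuples $\alpha\notin Y$, because $f_\alpha$ vanishes on $Y$ for them.

Apply $\tilde{\mathbb E}$ to (6). By Lemma 2(1), the left side becomes $-\eta$.

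On the right side, first take the terms with $|\alpha|,|\beta|\le M/500$. The matrix with entries $\operatorname{Tr}(X_{\alpha\beta}B)$ is psd, because $X$ and $B$ are. So these terms form a sum of squares of functions of degree at most $M/500$. By Lemma 2(2), their contribution is nonnegative.

There are at most $|Y|^2=2^{8m}\le2^{3M}$ other terms. By Lemma 2(3), each contributes at most
$$\Lambda^{-M/500}\,\|X\|\,\|B\|\le2^{-4M}\cdot6rK$$
in absolute value. Hence $\eta\le6rK\,2^{-M}$, which contradicts the choice of $\gamma$. ∎

## 5 Consequences for Decomposition Algorithms

We recall the algorithm DD of [1], for two labels and an integer $k=1/\varepsilon\ge2$. A decomposition $\mathsf D$ deletes the edges that cross every $k$-th horizontal and every $k$-th vertical grid line, at given offsets. Let $g_{\mathsf D}(C)$ be the minimum over $\mathcal R(C)$ of the energy without the deleted edges. DD finds a minimizer for each decomposition, and returns the one with the least full energy.

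Theorem 1 of [1] states that the result is an ε-approximation. The error is in the first inequality of display (6) in Appendix I of that paper. Each minimizer is optimal for its own decomposed energy, so that inequality holds term by term in the opposite direction. The conclusion fails too.

**Proposition 1.** *Let $n>k$, $n\le C\le N-n$ and $0<\delta<1$. There is a two-label Potts energy with $\mathrm{OPT}_C=\delta$ on which DD returns a labeling of energy at least $1$, however ties are broken.*

*Proof.* Let $u$ and $v$ be the ends of the top row. Give weight $1$ to the edges of that row, and add the terms $\delta(1-x_u)$ and $\delta x_v$. All other coefficients are zero.

Every labeling of the top row extends to a labeling with count $C$. A constant row costs $\delta$, and any other row costs at least $1$. Every decomposition deletes an edge of the row, so $g_{\mathsf D}(C)=0$. Each of its minimizers therefore has $x_u=1$ and $x_v=0$, and has full energy at least $1$. ∎

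One might try to repair DD with overlapping blocks, with consistency constraints between blocks, or with a hierarchy built on top of it. The next proposition places DD in the model of Definition 1. It uses the standard passage from dynamic programs to linear programs [22].

**Proposition 2.** *For each decomposition $\mathsf D$, the bound $g_{\mathsf D}(C)$ is the value of a linear relaxation of size $O(2^kN^2)$. There is also a linear relaxation of size $O(2^nN^2)$ whose value is always $\mathrm{OPT}_C$.*

*Proof.* Order the pixels block by block, and row by row within a block. The ends of any retained edge are at most $k$ positions apart.

Form an acyclic digraph whose states record a position, the last $k$ labels, and the number of ones so far. Each arc labels the next pixel. There are $O(2^kN^2)$ arcs. The complete paths that end with count $C$ correspond to $\mathcal R(C)$, and the decomposed energy is a sum of arc costs.

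Take the polytope of unit flows along these paths. For each deleted edge $(v,w)$, add a variable $t_{vw}\ge0$ with cost $w_{vw}$. Represent a labeling by its path together with $t_{vw}=|x_v-x_w|$. This is a relaxation. Its value is $g_{\mathsf D}(C)$, since every unit flow is a convex combination of paths.

Using a single block proves the second statement. ∎

**Corollary 1.** *Fix $0<\beta\le\frac12$, and suppose that $\beta N\le C\le(1-\beta)N$. There is $\gamma'>0$ such that, for all large $n$ and every $1\le\rho\le2^{\gamma'n}$, the least size of a relaxation with gap at most $\rho$ is $2^{\Theta(n)}$. This holds for both linear and semidefinite relaxations.*

*Proof.* Combine Theorem 1 and Proposition 2, with $\gamma'=\gamma\sqrt\beta/2$. ∎

Within this model, then, a guarantee of $2^{\gamma'n}$ costs as much as exact dynamic programming over the whole image, up to a constant factor in the exponent.

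## 6 Discussion and Future Work

We have determined, up to a constant factor in the exponent, how large an energy-independent relaxation must be to approximate Potts energies under a balanced label count.

The result has three limits. First, it concerns relaxations and not general algorithms. Our energies have a short parity certificate that their optimum is positive. Methods that build their constraints or decompositions from the weights, such as the bicriteria scheme for planar bisection in [23], are covered only if they choose from a list of relaxations of small total size. Second, our energies use edges of weight zero, and we make no claim about the gap when all weights lie in a fixed positive range. Third, the constant $\gamma$ is extremely small, so the theorem does not conflict with the good experimental results of [1].

It remains open whether the relaxed value can be driven down to zero. That would show that no relaxation of size $2^{o(\sqrt K)}$ has any finite gap. Our proof leaves an exponentially small error from the high-degree terms in (6), and we do not know how to remove it.

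## References

1. Lim, Y., Jung, K., Kohli, P.: Energy minimization under constraints on label counts. In: ECCV (2010)
2. Kolmogorov, V., Boykov, Y., Rother, C.: Applications of parametric maxflow in computer vision. In: ICCV (2007)
3. Werner, T.: High-arity interactions, polyhedral relaxations, and cutting plane algorithm for soft constraint optimisation (MAP-MRF). In: CVPR (2008)
4. Li, M., Shekhovtsov, A., Huber, D.: Complexity of discrete energy minimization problems. In: ECCV (2016)
5. Avis, D., Tiwary, H.R.: On the extension complexity of combinatorial polytopes. Mathematical Programming (2015)
6. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. JCSS (1991)
7. Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R., de Wolf, R.: Exponential lower bounds for polytopes in combinatorial optimization. JACM (2015)
8. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Mathematics of Operations Research (2013)
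9. Chan, S.O., Lee, J.R., Raghavendra, P., Steurer, D.: Approximate constraint satisfaction requires large LP relaxations. In: FOCS (2013)
10. Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. In: STOC (2015)
11. Kothari, P.K., Lin, A.D.: Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300 (2026)
12. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578 (2026)
13. Rothvoß, T.: The matching polytope has exponential extension complexity. JACM (2017)
14. Braun, G., Pokutta, S.: The matching polytope does not admit fully-polynomial size relaxation schemes. In: SODA (2015)
15. OpenAI: Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math (2026)
16. Göös, M., Jain, R., Watson, T.: Extension complexity of independent set polytopes. SIAM J. Computing (2018)
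17. Barahona, F.: On cuts and matchings in planar graphs. Mathematical Programming (1993)
18. Grigoriev, D.: Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theoretical Computer Science (2001)
19. Schoenebeck, G.: Linear level Lasserre lower bounds for certain k-CSPs. In: FOCS (2008)
20. Briët, J., Dadush, D., Pokutta, S.: On the existence of 0/1 polytopes with high semidefinite extension complexity. Mathematical Programming (2015)
21. Marcus, A.W., Spielman, D.A., Srivastava, N.: Interlacing families IV: Bipartite Ramanujan graphs of all sizes. SIAM J. Computing (2018)
22. Martin, R.K., Rardin, R.L., Campbell, B.A.: Polyhedral characterization of discrete dynamic programming. Operations Research (1990)
23. Fox, K., Klein, P.N., Mozes, S.: A polynomial-time bicriteria approximation scheme for planar bisection. In: STOC (2015)

## Appendix I

*Proof of Lemma 1.* The factorization is that of [7, 8], and the rescaling is a variant of [20].

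Consider one relaxation. Restrict $L$ to the affine hull of $Q$, and take $z_0$ in the relative interior of $Q$. The kernel of $L(z_0)$ lies in the kernel of $L(z)$ for every $z\in Q$, and hence for every $z$ in the hull. After compressing $L$ to the orthogonal complement of that kernel, we have $L(z_0)\succ0$, and $Q$ is unchanged.

Suppose that $\ell_H\ge\eta$ on $Q$. Strong semidefinite duality gives $B\succeq0$ and $b_0\ge0$ such that
$$\ell_H(z)-\eta=\operatorname{Tr}(L(z)B)+b_0$$
on the hull. So the matrices $L(z_{\mathbf x})\oplus1$ and $B\oplus b_0$ factor $H(\mathbf x)-\eta$.

For a list, let $A_{\mathbf x}$ be the direct sum of the first matrices over all relaxations. Let $B_H$ be supported on the block of one relaxation whose value on $H$ is at least $\eta$. The dimension is at most $2r$.

To rescale, compress all matrices to the sum of the ranges of the $A_{\mathbf x}$ with $\mathbf x\in\mathcal X$. If this space is zero, take all matrices to be zero. Otherwise, let $\bar A$ maximize the determinant over the convex hull of the $A_{\mathbf x}$. Then $\bar A\succ0$. Differentiating $\log\det$ in the direction $A_{\mathbf x}-\bar A$ gives $\operatorname{Tr}(\bar A^{-1}A_{\mathbf x})\le2r$.

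Replace $A_{\mathbf x}$ by $\bar A^{-1/2}A_{\mathbf x}\bar A^{-1/2}$, and $B_H$ by $\bar A^{1/2}B_H\bar A^{1/2}$. Now $\operatorname{Tr}A_{\mathbf x}\le2r$, and $\operatorname{Tr}B_H$ is a convex combination of the numbers $H(\mathbf x)-\eta$. The Frobenius norm of a psd matrix is at most its trace, which completes the proof. ∎

## Appendix II

*Proof of Lemma 2.* By the eigenvalue bound, at least $(3-2\sqrt2)|S|/2\ge|S|/12$ edges leave any set $S$ of at most $m$ vertices. In particular, $\Gamma$ is connected.

For a set $U$ of edges, call a vertex *mixed* if it meets both $U$ and the complement of $U$. Let $w(U)$ be the number of mixed vertices. We claim that
$$\min(|U|,M-|U|)\le56\,w(U).\tag{7}$$
Let $S$ be the set of vertices all of whose edges lie in $U$. After complementing $U$ if necessary, we have $|S|\le m$. Every edge leaving $S$ ends at a mixed vertex, so $|S|\le36\,w(U)$. Both ends of an edge of $U$ are mixed or lie in $S$. Hence $|U|\le\frac32\cdot37\,w(U)$, which proves (7).

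The set $Y$ is a group under symmetric difference. For each $U$, consider its character
$$\psi_U(y)=\prod_u(-1)^{|y_u\cap U|}.$$
This depends on $y_u$ exactly when $u$ is mixed, and $\psi_U\psi_{U'}=\psi_{U\triangle U'}$. Since $\Gamma$ is connected, $\psi_U=\psi_{U'}$ if and only if $U'$ is $U$ or its complement. We may therefore define
$$\tilde{\mathbb E}[\psi_U]=(-1)^{\mathbf 1\{e_0\in U\}}\quad\text{for }|U|<M/2 .$$
Set $\tilde{\mathbb E}$ to zero on all other characters, and extend it linearly.

Property (1) follows from $\psi_\emptyset=1$ and $z_e=\frac12\big(1-(-1)^{\mathbf 1\{e=e_0\}}\psi_{\{e\}}\big)$.

A function as in property (3) is either zero or the indicator of a coset of a subgroup. The absolute values of its Fourier coefficients sum to at most $1$. This proves (3).

For property (2), consider the characters that depend on at most $M/500$ coordinates. They span the functions of degree at most $M/500$. Call two of them equivalent if their product is some $\psi_U$. The functional vanishes on products of inequivalent characters.

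Fix a character $\chi_0$ in one class. By (7), every $\chi$ in the class satisfies $\chi\chi_0=\psi_{U_\chi}$ for some $U_\chi$ with
$$|U_\chi|\le112M/500<M/4 .$$
For $\chi,\chi'$ in the class we then have $|U_\chi\triangle U_{\chi'}|<M/2$, and so
$$\tilde{\mathbb E}[\chi\chi']=(-1)^{\mathbf 1\{e_0\in U_\chi\}}\,(-1)^{\mathbf 1\{e_0\in U_{\chi'}\}} .$$
The matrix with entries $\tilde{\mathbb E}[\chi\chi']$ is thus block diagonal, with psd blocks of rank one. This proves (2). ∎
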